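# Attacker-Defender Games between Groups: The $n/m$ Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group that raids another must overcome free-riding, and so must its target. We analyze the Attacker-Defender game between $n$ Attackers and $m$ Defenders with additive integer contributions. We assume that endowments consist of many units, and that the attacking group is at least as wealthy as the defending group. In every Nash equilibrium in which defense consumes many individual endowments, Defenders survive with probability close to $n/m$. If $n\ge m$, no such equilibrium exists: expected total spending is at most a constant multiple of one Defender's endowment, however large the groups. If $n/m$ is fixed below one half, such equilibria exist in sufficiently large groups. Between sufficiently large groups of equal size and wealth, a single biased coin toss, seen only by Attackers, supports an equilibrium that wastes about a fifth of all wealth.

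## 1. Introduction

Raids and wars are fought by groups. Each participant pays for their own effort, while victory and defeat are shared. Whether such a conflict absorbs a noticeable part of society's wealth therefore depends on two collective action problems, each of which sets the stakes for the other.

Méder, de Dreu and Gross (2022) solve the underlying conflict between one Attacker and one Defender. With equal and large endowments, Attacker wins with probability about $1/e$, abstains about as often, and nearly a third of all wealth is wasted. They close by asking for a theory of the game between groups whose members choose their own contributions, and of the role of leaders in it. This group game was introduced experimentally by De Dreu et al. (2016), whose three-person defending groups survived roughly 70% of contests. To our knowledge, no general results on its equilibria are available.

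The theory of related contests leaves this case open. Betto and Thomas (2021) characterize all-pay auctions with spillovers between two individuals. For all-pay auctions between groups with additive efforts, Baik, Kim and Na (2001) obtain equilibria with free-riding, and Topolyan (2014) constructs a continuum of equilibria in which all members contribute. Chowdhury and Topolyan (2016) characterize attack-and-defense contests in which the strength of at least one group is set by its best or its weakest member. Barbieri and Topolyan (2024) let members condition on a signal that is public within their group. As Boosey, Brookins and Ryvkin (2025, Section 6.2) observe, that line of work does not cover additive efforts.

The obstacle is that a group's strength is a sum of many independent mixed strategies, which need be neither symmetric nor smooth. We prove restrictions that hold for all such equilibria, and then construct equilibria with large-scale conflict. Two of our ingredients have clear antecedents. Bounding the total influence of independent players is familiar from Mailath and Postlewaite (1990) and Al-Najjar and Smorodinsky (2000). The idea that some randomizing players can keep many committed players pivotal comes from the turnout equilibria of Palfrey and Rosenthal (1983).

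Section 2 presents the model and the $n/m$ rule. When conflict is large and endowments are finely divisible, the chance of successful defense is determined by the ratio of group sizes. Section 3 shows that, in Nash equilibrium, large conflict requires Attackers to be outnumbered. Section 4 constructs large conflicts when they are outnumbered by more than two to one. Section 5 shows that a minimal form of leadership makes large conflict possible at every other ratio. Section 6 discusses implications and open cases. All proofs are in the Appendix.

## 2. Attack and defense between groups

There are $n$ Attackers, each with an integer endowment $R_A$, and $m$ Defenders, each with an integer endowment $R\ge2$. Throughout, we assume
$$nR_A\ge mR .$$
An Attacker can thus afford any contribution that their share of the spoils could justify. The assumption covers groups of equal total wealth, and equal individual endowments when $n\ge m$.

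Simultaneously, Attacker $i$ chooses $x_i\in\{0,\dots,R_A\}$ and Defender $j$ chooses $y_j\in\{0,\dots,R\}$. With $X=\sum_i x_i$ and $Y=\sum_j y_j$, payoffs are
$$
\pi_i=\begin{cases}R_A-x_i+\dfrac{mR-Y}{n}& X>Y,\\[4pt] R_A-x_i& X\le Y;\end{cases}
\qquad\text{and}\qquad
\pi_j=\begin{cases}0& X>Y,\\ R-y_j& X\le Y.\end{cases}
$$
For $n=m=1$, this is the game of Méder et al. (2022). The game is finite, so it has a Nash equilibrium in mixed strategies. We write $W=\{X>Y\}$ for the event that Attackers win, and $L$ for its complement. A constant is *absolute* if it depends neither on $n,m,R,R_A$ nor on the equilibrium.

### 2.1 Equilibrium

**Proposition 1.** *In every Nash equilibrium, and indeed in every correlated equilibrium, each Attacker satisfies*
$$P(x_i>0)\le \frac mn\,P(X\le Y+1).$$

We measure the scale of conflict by $T=E(Y)/R$, the number of individual endowments spent on defense.

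**Theorem 1 (the $n/m$ rule).** *There is an absolute constant $C$ such that every Nash equilibrium with $T\ge C$ satisfies*
$$\left|P(L)-\frac nm\right|\le C\left(\frac{\log T}{T}+\frac1R\right).$$

**Corollary 1.1.** *Consider Nash equilibria of a sequence of games with $m,R\to\infty$ and $n/m\to\rho_0\in(0,1)$. Then*
$$\limsup\frac{E(X+Y)}{mR}\le\frac{2(1-\rho_0)}{2-\rho_0}.$$
*If $E(X+Y)/(mR)$ stays bounded away from zero, then $P(W)\to1-\rho_0$ and $E(X)/E(Y)\to1$.*

### 2.2 Interpretation

Suppose informally that one more unit decides the conflict with probability $f$. An Attacker's last unit costs $1$ and returns $f(mR-Y)/n$. An average Defender's last unit returns $f(mR-Y)/m$, but costs only $P(L)$, because a defeated Defender would have lost it anyway. Both sides can be at the margin only if $P(L)=n/m$.

In an actual equilibrium there is no single number $f$. The chance of being decisive depends on the player, on their own action, and on whether they add or withdraw a unit. In the two-player game these differences are large, and $P(L)$ is close to $1-1/e$ rather than to $1$. Theorem 1 shows that the informal calculation becomes correct once many endowments are being spent.

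The rule makes numbers a handicap, in the spirit of Olson (1965). In a large conflict, Attackers who are outnumbered ten to one win about nine times out of ten.

Proposition 1 applies to groups of any size, including those in the laboratory. For $n=m$, each Attacker abstains at least as often as the group wins by two or more units. The coincidence between abstention and victory in the two-player game thus extends to groups as an inequality.

## 3. Numerous Attackers

For $n=m$, Theorem 1 leaves one possibility for large conflict: Defenders might spend heavily and almost always win. The next result excludes it.

### 3.1 Equilibrium

**Theorem 2.** *There are absolute constants $c>0$, $C$ and $R_0$ such that, for $R\ge R_0$, every Nash equilibrium has the following properties.*

1. *If $1/2\le n/m\le2$, then $P(W)\ge2c$.*
2. *If $n/m\ge1-c$, then $E(X+Y)\le CR$.*

### 3.2 Interpretation

Between groups of equal size and wealth, the share of wealth that is wasted is at most of order $1/n$. The two-player figure of nearly one third therefore does not carry over to large groups, whichever Nash equilibrium is played.

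Low spending does not make Defenders safe. By the first part, they lose everything with a probability that stays bounded away from zero as equal groups grow. The wealth of a whole group is then decided by contributions worth a bounded number of endowments.

## 4. Outnumbered Attackers

We next show that large conflicts occur. A *large sequence with ratio $\rho_0$* is a sequence of games with
$$R\to\infty,\qquad m\ge R^4,\qquad n/m\to\rho_0 .$$
Our existence results hold along every such sequence. They therefore hold, up to any given tolerance, for each sufficiently large fixed $R$ and all $m\ge R^4$ with $n/m$ close enough to $\rho_0$. We denote the standard normal distribution function by $\Phi$ and its density by $\varphi$.

### 4.1 Equilibrium

**Theorem 3.** *Let $0<\rho_0<1/2$, and define $z>0$ by $\Phi(-z)=\rho_0$. The equation*
$$\Phi\!\left(\frac{\beta}{\varphi(z)}-z\right)=\rho_0+\beta$$
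*has a unique positive solution $\beta^*$. Fix $\beta\in(0,\beta^*)$. Along every large sequence with ratio $\rho_0$, there are Nash equilibria with*
$$P(W)\to1-\rho_0,\qquad \frac{E(X)}{mR}\to\frac{\beta}{1+\beta},\qquad \frac{E(Y)}{mR}\to\frac{\beta}{1+\beta}.$$

### 4.2 Interpretation

In these equilibria, almost all players make a fixed contribution, and the fixed contributions of the two sides cancel. A small minority randomizes over one unit. This keeps the margin narrow enough that withdrawing any fixed contribution would substantially change the odds.

Theorem 3 and Corollary 1.1 together bracket the greatest limiting waste $E(X+Y)/(mR)$. The bounds nearly coincide when Attackers are heavily outnumbered.

| $\rho_0$ | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|
| Lower bound, $2\beta^*/(1+\beta^*)$ | 0.95 | 0.87 | 0.72 | 0.46 |
| Upper bound, $2(1-\rho_0)/(2-\rho_0)$ | 0.95 | 0.89 | 0.82 | 0.75 |

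## 5. A call to arms

Suppose that, before contributions are chosen, a *call* is issued with probability $\alpha$. All Attackers observe whether it has been issued, and no Defender does. The call changes no payoffs and binds nobody. An equilibrium of this extended game induces a correlated equilibrium of the original one (Aumann, 1974).

### 5.1 Equilibrium

**Theorem 4.** *For every $\rho_0\ge1/2$, there are $\alpha\in(0,1)$ and $\beta>0$ with the following property. Along every large sequence with ratio $\rho_0$, the games with a call of probability $\alpha$ have equilibria with*
$$P(L)\to\alpha\rho_0,\qquad \frac{E(X)}{mR}\to\frac{\alpha\beta}{1+\beta},\qquad \frac{E(Y)}{mR}\to\frac{\beta}{1+\beta}.$$
*For $\rho_0=1$, one can take $\beta=1/3$ and $\alpha=1/(1+\Phi(1/3))\approx0.613$.*

### 5.2 Interpretation

Take groups of equal size and wealth. Every Defender spends about a quarter of their endowment, and almost every Attacker does the same when called. Attackers stay home about 39% of the time and win about 39% of the time. About 20% of all wealth is wasted, against a vanishing share in every Nash equilibrium without the call.

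The call works because Attackers know when their contribution may matter. Defenders must also pay on the occasions when nobody attacks. The informal calculation of Section 2.2 then gives $P(L)=\alpha n/m$, which can be well below one even when $n\ge m$.

## 6. Conclusion and implications

For large conflicts between groups, the $n/m$ rule takes the place of the $1/e$ rules of the two-player game. With large endowments, and Attackers at least as numerous and as wealthy as Defenders, free-riding keeps spending bounded in every Nash equilibrium. A leader without private information or power to punish can remove this restraint, simply by telling Attackers when to act. Institutions that help a group overcome free-riding can therefore greatly increase the waste of conflict.

Several questions remain. We do not determine whether large Nash conflicts exist for ratios between $1/2$ and $1-c$. We do not determine the win rate in equilibria with bounded spending. We have not computed the constants in Theorems 1 and 2, so these theorems give no numerical predictions for three-person groups. Finally, an attacking group that is poorer than its target may face binding budgets, which our analysis excludes.

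## Appendix: Proofs

We use the notation
$$\rho=\frac nm,\qquad S=X-Y,\qquad w_j=R-y_j,\qquad v=\frac{mR-Y}{n},\qquad V=\frac R\rho .$$
Thus $v$ is an Attacker's share of the spoils, and $0\le v\le V\le R_A$. We put $p=P(W)$ and $q=P(L)$. For integers $t\ge1$, the narrow wins and narrow losses are
$$I_t^+=\{0<S\le t\},\qquad I_t^-=\{-t<S\le0\}.$$
We write $E[Z;A]$ for $E[Z\mathbf 1_A]$. Conditional statements refer to actions played with positive probability. The absolute constant $C$ may change from line to line.

Two classical estimates are used.

* **Non-uniform normal approximation** (Bikelis, 1966). Let $Z=\sum_kZ_k$ be a sum of independent centered variables, with variance $\sigma^2>0$. For all real $z$,
$$|P(Z\le z)-\Phi(z/\sigma)|\le \frac{C\sum_kE|Z_k|^3}{(\sigma+|z|)^3}.$$
* **Local limit theorem** (due to Platonov; see Pitman, 1997). Let $Z$ be a sum of independent Bernoulli variables, with mean $\mu$ and variance $\sigma^2>0$. For all integers $t$,
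$$|\sigma P(Z=t)-\varphi((t-\mu)/\sigma)|\le C/\sigma .$$

### A.1 Basic lemmas

**Lemma 1.** *In every correlated equilibrium, for all integers $t\ge1$,*
$$E[v;I_t^-\mid x_i]\le t, \tag{1}$$
$$E[v;I_t^+\mid x_i]\ge t\quad\text{if }x_i\ge t,\tag{2}$$
$$E[v;I_t^+]\le \frac t\rho\,P(S\le t),\tag{3}$$
$$(w_j+t)\,P(I_t^-\mid y_j)\ge t\,P(L\mid y_j)\quad\text{if }y_j\ge t.\tag{4}$$

*Proof.* Inequalities (1) and (2) say that an Attacker does not gain by adding or withdrawing $t$ units. If $x_i+t>R_A\ge V$, the payoff formula assigns to $x_i+t$ less than $R_A$, which abstention guarantees. So (1) holds in that case too.

A Defender does not gain by adding $t$ units:
$$(w_j-t)P(S\le t\mid y_j)\le w_jP(L\mid y_j).$$
This is trivially true if $t>w_j$. It gives $E[w_j;I_t^+]\le tP(S\le t)$. Summing over $j$ and dividing by $n$ yields (3).

Finally, withdrawing $t$ units is unprofitable, so $(w_j+t)P(S\le-t\mid y_j)\le w_jP(L\mid y_j)$. This is (4). ∎

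*Proof of Proposition 1.* By (2) and (3) with $t=1$, we have $P(x_i>0)\le E[v;I_1^+]\le P(S\le1)/\rho$. ∎

From here to the end of Section A.3, we consider Nash equilibria. Let $\Pi_j$ be Defender $j$'s equilibrium payoff, so that $w_jP(L\mid y_j)=\Pi_j$.

**Lemma 2.** *Almost surely, $x_i\le V$ and $X\le mR-EY$. Moreover,*
$$EX\le E[mR-Y;W],\qquad \operatorname{Var}X\le pV^2,\qquad \sum_j\operatorname{Var}P(L\mid y_j)\le p .$$
*The event $B=\{\min(X,Y)>3mR/4\}$ has probability at most $1/m$, and $v\ge V/4$ on $\{S\ge0\}\setminus B$.*

*Proof.* The net gain $E[v;W\mid x_i]-x_i$ is constant and nonnegative on Attacker $i$'s support. Taking expectations and summing gives the bound on $EX$. Since $v$ is independent of $x_i$, we also get $x_i\le Ev$, and hence both almost sure bounds.

The centered conditional expectations of a random variable given different players' actions are orthogonal. By Bessel's inequality, their variances sum to at most the variance of that variable. Applying this to $v\mathbf 1_W$ and to $\mathbf 1_L$ gives the two variance bounds.

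If $P(B)>0$, then $X\le mR-EY$ forces $EY<mR/4$. As $\operatorname{Var}Y\le mR^2/4$, Chebyshev's inequality gives $P(B)\le P(Y>3mR/4)\le1/m$. On $\{S\ge0\}\setminus B$ we have $Y\le3mR/4$, so $v\ge V/4$. ∎

The next lemma is a standard consequence of exponential moment bounds. It limits how far conditioning on a rare event can move an independent sum.

**Lemma 3.** *Let $\Gamma$ be a sum of independent variables with values in $[0,b]$, and let $\operatorname{Var}\Gamma\le\sigma^2$. Let $F$ be any random variable with values in $[0,1]$ and $EF\le u$, where $0<u\le1$. Put $\ell=\log(e/u)$. Then*
$$E\big[|\Gamma-E\Gamma|F\big]\le3u(\sigma\sqrt\ell+b\ell).\tag{5}$$
*If also $E[\Gamma F]\ge(1+\eta)uE\Gamma$ for some $\eta\in(0,1]$, then*
$$E\Gamma\le\frac{3(\sigma\sqrt\ell+b\ell)}{\eta}\qquad\text{and}\qquad E\Gamma\le\frac{Cb\ell}{\eta^2}.\tag{6}$$

*Proof.* Let $0<\theta\le1/b$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $Ee^{\theta|\Gamma-E\Gamma|}\le2e^{\theta^2\sigma^2}$. Now use the inequality $aF\le hF+e^{\theta(a-h)}/\theta$ with $a=|\Gamma-E\Gamma|$ and $h=\theta\sigma^2+\ell/\theta$. It bounds the left side of (5) by $u(\theta\sigma^2+2\ell/\theta)$. The choice $\theta=\min(1/b,\sqrt\ell/\sigma)$ gives (5).

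The additional hypothesis implies $\eta uE\Gamma\le E[(\Gamma-E\Gamma)F]$, which gives the first part of (6). For the second part, take $\sigma^2=bE\Gamma$ and solve for $E\Gamma$. ∎

### A.2 The $n/m$ rule

**Lemma 4.** *Put $\rho'=\rho(1+4/R)\le3\rho$. Then*
$$E[Y;L]\le\rho'EX+R\qquad\text{and}\qquad EY\le(1+3\rho)EX+R.$$

*Proof.* Take $t=1$ in (4), multiply by $y_j$, and sum expectations. By the Cauchy–Schwarz inequality, $\sum_jy_jw_j\le RY-Y^2/m=\rho vY$. Since $X=Y$ when $S=0$, we obtain
$$E[Y;L]\le\rho E[Xv;S=0]+E[X;S=0].$$
Multiplying (1) with $t=1$ by $x_i$ and summing gives $E[Xv;S=0]\le EX$. By Lemma 2,
$$E[X;S=0]\le\frac4VE[Xv;S=0]+mR\,P(B)\le\frac{4\rho}{R}EX+R.$$
This proves the first claim. The second follows because $E[Y;W]\le EX$. ∎

**Lemma 5.**

1. *If $\rho\ge2$, then $EX\le CV$, and hence $E(X+Y)\le CR$.*
2. *If $\rho\le2$ and $\kappa=\rho-q\ge\max(16/R,\,4/m)$, then $EX\le C\dfrac R\kappa\log\dfrac{2e}\kappa$.*

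*Proof.* Suppose that $\eta\in(0,1/2]$, that $t_0\in[1,V]$ is a power of two, and that
$$E[v;I_t^+]\le(1-\eta)t\quad\text{for all }t\le t_0.\tag{7}$$
We first show that
$$EX\le C\left(\frac{t_0}{\eta^2}+\frac V\eta\right)\log\frac{2eV}{t_0}.\tag{8}$$

Cut each contribution into layers. For powers of two $t<t_0$, let $g_t(x)$ be the number of integers in $[t,2t)$ that do not exceed $x$. Let $g_{t_0}(x)=(x-t_0+1)^+$. With $\Gamma_t=\sum_ig_t(x_i)$, we have $X=\sum_t\Gamma_t$.

Put $F=(v/V)\mathbf 1_{I_t^+}$ and $u=(1-\eta)t/V$. By (7), $EF\le u$. Since $g_t(x_i)>0$ implies $x_i\ge t$, inequality (2) gives
$$E[\Gamma_tF]\ge\frac tVE\Gamma_t\ge(1+\eta)uE\Gamma_t .$$
For $t<t_0$, the second part of (6) with $b=t$ yields $E\Gamma_t\le Ct\eta^{-2}\log(2eV/t)$. The function $g_{t_0}$ is $1$-Lipschitz, so $\operatorname{Var}\Gamma_{t_0}\le\operatorname{Var}X\le V^2$. The first part of (6) with $b=\sigma=V$ yields $E\Gamma_{t_0}\le6V\eta^{-1}\log(2eV/t_0)$. Summing over the layers proves (8).

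*Part 1.* If $V<1$, then $X=0$. Otherwise take $\eta=1/2$, and let $t_0$ be the largest power of two not exceeding $V$. Then (3) gives (7), and (8) gives $EX\le CV$. Lemma 4 now gives $EY\le CR$.

*Part 2.* Take $\eta=\kappa/(2\rho)$, and let $t_0$ be the largest power of two not exceeding $\kappa R/16$. Then $1\le t_0\le\eta V$. For $t\le t_0$, Lemma 2 and (3) give
$$P(I_t^+)\le\frac4VE[v;I_t^+]+\frac1m\le\frac{4t}R+\frac1m\le\frac\kappa2 .$$
Hence $P(S\le t)\le q+\kappa/2=(1-\eta)\rho$, and (3) gives (7). Since $V/\eta=2R/\kappa$ and $V/t_0\le32/\kappa^2$, the claim follows from (8). ∎

*Proof of Theorem 1.* By Lemma 5(1), a sufficiently large $T$ implies $\rho<2$.

Suppose that $\kappa=\rho-q>0$. If $\kappa<\max(16/R,4/m)$, we are done, because $T\le m$. Otherwise, Lemmas 4 and 5(2) give $\kappa T\le C\log(2e/\kappa)$. Either $\kappa\le1/T$, or the logarithm is at most $\log(2eT)$. In both cases $\kappa\le C\log T/T$.

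For the other direction, note that $\rho'-\rho\le8/R$. We may thus suppose that $\kappa=q-\rho'>0$. Apply (5) with $\Gamma=X$, $b=\sigma=V$, $F=\mathbf 1_L$ and $u=q$. With $\ell=\log(e/q)$, this gives
$$qEX\le E[X;L]+6qV\ell\le E[Y;L]+6qV\ell .$$
Substituting in Lemma 4, we find
$$E[Y;L]\le\frac{\rho'}qE[Y;L]+18R\ell+R,\qquad\text{so}\qquad\frac\kappa qE[Y;L]\le19R\ell .$$
Since $X$ and $Y$ are independent, $P(L\mid Y)$ is nondecreasing in $Y$. Hence $E[Y;L]\ge qEY$, and $\kappa T\le19\log(e/q)\le19\log(e/\kappa)$. As before, $\kappa\le C\log T/T$. ∎

*Proof of Corollary 1.1.* Pass to any subsequence along which $EX/(mR)\to\bar x$, $EY/(mR)\to\bar y$ and $q\to\bar q$. Since $\operatorname{Var}X\le V^2$ and $\operatorname{Var}Y\le mR^2/4$, the variables $X/(mR)$ and $Y/(mR)$ converge in probability to $\bar x$ and $\bar y$.

If $\bar x=0$, Lemma 4 gives $\bar y=0$. If $\bar x>0$, Lemma 5(2) gives $\bar q\ge\rho_0>0$, which requires $\bar x\le\bar y$. Then $T\to\infty$, and Theorem 1 gives $\bar q=\rho_0<1$, which requires $\bar x=\bar y$. The bound on $EX$ in Lemma 2 becomes $\bar x\le(1-\rho_0)(1-\bar x)$, that is, $\bar x\le(1-\rho_0)/(2-\rho_0)$. All claims follow. ∎

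### A.3 Numerous Attackers

*Proof of Theorem 2, part 1.* Suppose the contrary. Then there is a sequence of equilibria with $1/2\le\rho\le2$, $R\to\infty$ and $p\to0$. We work sufficiently far along this sequence, and note that $R/2\le V\le2R$.

**Step 1: Defenders keep a fixed share of their endowment.** By Lemma 2 and Markov's inequality, $P(X>mR/4)\le4p$. Let $t\le R/4$. On $I_t^-\cap\{X\le mR/4\}$ we have $Y\le mR/2$, and thus $v\ge R/4$. By (1),
$$P(I_t^-)\le\frac{4t}R+4p\qquad(t\le R/4).\tag{9}$$

Let $r=\lfloor R/50\rfloor$, and suppose that $\Pi_j\le r$ for some $j$. With probability at least $1-2p$, we have $P(L\mid y_j)\ge1/2$. On that event, $w_j\le2r$ and $y_j\ge r$, so (4) gives $P(I_r^-\mid y_j)\ge1/6$. This contradicts (9).

Hence $w_j\ge\Pi_j\ge R/100$ for every $j$. It follows that $v\ge R/200$ and $P(L\mid y_j)\ge1/100$ almost surely. Inequalities (1) and (4) now give, for all $t\ge1$,
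$$P(I_t^-\mid x_i)\le\frac{200t}R,\tag{10}$$
$$P(I_t^-\mid y_j)\ge\frac t{100R}\quad\text{if }y_j\ge t.\tag{11}$$
If $x_i+t$ is also in Attacker $i$'s support, then (1) is an equality, and so
$$P(I_t^-\mid x_i)\ge\frac t{2R}.\tag{12}$$

**Step 2: the margin is concentrated far below zero.** The function $P(L\mid y_j)=\Pi_j/(R-y_j)$ has slope at least $1/(100R)$ in $y_j$. Lemma 2 therefore gives
$$\operatorname{Var}S=\operatorname{Var}X+\operatorname{Var}Y\le CpR^2.\tag{13}$$
By (9), $P(S\le-\lfloor R/8\rfloor)\ge1/3$. Two applications of Chebyshev's inequality yield
$$ES\le-R/9\qquad\text{and}\qquad P(S>-R/10)\le Cp.\tag{14}$$

**Step 3: choosing a scale.** Call a power of two $s\ge1$ *heavy* if $P(I_s^-)\ge s/(200R)$, and *light* otherwise. Let $a$ be the smallest power of two that is at least $\max(1,R\sqrt p)$. Then $a=o(R)$ and $pR^2/a=o(R)$. By (14), $a$ is light.

Let $t_*$ be the largest heavy power of two below $a$, or $t_*=1/2$ if there is none. Put $h=2t_*$. Every power of two in $[h,a]$ is light.

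Let $(x',y')$ be an independent copy of the action profile, with margin $S'$. Define
$$U_D=\sum_jy_j'\,\mathbf 1\{y_j'\ge h\},\qquad U_A=\sum_i(x_i-x_i')\,\mathbf 1\{x_i-x_i'>h\}.$$
We claim that
$$EU_D=o(R)\qquad\text{and}\qquad EU_A=o(R).\tag{15}$$
For each power of two $s\in[h,a]$, we apply (6) with $F=\mathbf 1_{I_s^-}$, $u=s/(200R)$ and $b=\eta=1$.

First take $\Gamma=\#\{j:y_j\ge s\}$. By (11), $E[\Gamma F]\ge2uE\Gamma$, so $E\Gamma\le C\log(eR/s)$. Summing over $s$, contributions in $[h,2a)$ add at most $Ca\log(eR/a)=o(R)$ to $EU_D$.

For larger contributions, (11) and the lightness of $a$ give $P(y_j<a)\ge1/2$. Hence
$$\operatorname{Var}y_j=E[(y_j-y_j')^2;\,y_j>y_j']\ge\frac a4\,E[y_j;\,y_j\ge2a].$$
These contributions thus add at most $4\operatorname{Var}Y/a=o(R)$.

Next take $\Gamma=\sum_ig_i(x_i)$, where $g_i(x)=P(x+s/2<x_i'\le x+s)$. If $g_i(x_i)>0$, then (12) gives $P(I_s^-\mid x_i)\ge s/(4R)\ge2u$. So (6) yields
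$$\sum_iP(s/2<x_i'-x_i\le s)\le C\log(eR/s).$$
By the symmetry between $x$ and $x'$, differences in $(h,a]$ add at most $Ca\log(eR/a)$ to $EU_A$. Differences above $a$ add at most $\operatorname{Var}X/a$. Both terms are $o(R)$, which proves (15).

If $t_*=1/2$, then $EY=EU_D=o(R)$, contrary to (14). So $t_*\ge1$, and the event $I=I_{t_*}^-$ satisfies
$$P(I)\ge\frac{t_*}{200R}.\tag{16}$$

**Step 4: narrow losses at this scale are too rare.** Let $\xi_k$ be player $k$'s signed contribution, which is $x_i$ for an Attacker and $-y_j$ for a Defender. Put $\Delta_k=\xi_k-\xi_k'$ and $Z=\sum_k\Delta_k\mathbf 1\{|\Delta_k|\le h\}$. For a Defender we have $\Delta_k\le y_j'$, and therefore
$$S-S'\le Z+U_A+U_D .$$
The event $G=\{S'\le-R/10,\ U_D\le R/50\}$ depends only on the copy, so it is independent of $I$. By (14) and (15), $P(G)\to1$. On $I\cap G$ we have $S-S'\ge R/10-t_*\ge3R/50$. Thus
$$(1-o(1))P(I)\le P(I,\ U_A\ge R/50)+P(I,\ Z\ge R/50).\tag{17}$$

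Each term of $U_A$ depends on the original profile only through one $x_i$. By (10), $E[U_A;I]\le(200t_*/R)EU_A$. By (15) and Markov's inequality, the first term on the right of (17) is $o(t_*/R)$.

For the second term, condition on all unordered pairs $\{\xi_k,\xi_k'\}$, and on the order within those pairs that have $|\Delta_k|>h$. Then $Z$ is a sum of independent symmetric terms of size at most $h$, with variance $\sigma^2\le\sum_k\Delta_k^2$. Moreover, $S$ equals $Z/2$ plus a constant. So $I$ is the event that $Z$ lies in some interval $(z,z+h]$.

The conditional probability of $I\cap\{Z\ge R/50\}$ is zero unless $\sigma>0$ and $z\ge R/100$. In that case, the non-uniform normal approximation bounds it by
$$\frac h\sigma\,\varphi\!\left(\frac z\sigma\right)+\frac{Ch\sigma^2}{z^3}\le\frac{Ch\sigma^2}{R^3}.$$
By (13), $E\sigma^2\le2\operatorname{Var}S\le CpR^2$. The second term in (17) is therefore at most $Cpt_*/R$. Altogether $P(I)=o(t_*/R)$, which contradicts (16). ∎

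*Proof of Theorem 2, part 2.* Lemma 5(1) covers $\rho\ge2$. Take $c\le1/2$ as in part 1, and increase $R_0$ so that $R_0\ge16/c$. For $1-c\le\rho\le2$, part 1 gives $\rho-q\ge c$. If $m\ge4/c$, then Lemmas 5(2) and 4 give $E(X+Y)\le CR$. Otherwise, Lemma 2 gives $E(X+Y)\le mR\le4R/c$. ∎

### A.4 Constructing large conflicts

Theorems 3 and 4 follow from one construction. A call of probability $\alpha=1$ gives back the original game.

**Lemma 6.** *Let $\rho_0,z,\beta>0$ satisfy*
$$\Phi(-z)\le\rho_0<\varphi(z)/z,\tag{18}$$
$$\Phi\!\left(\frac\beta{\varphi(z)}-z\right)-\Phi(-z)>\beta,\tag{19}$$
$$\Phi(-z)-\Phi\!\left(-z-\frac{\rho_0\beta}{\varphi(z)}\right)>\frac{\rho_0\beta}{1+\beta}.\tag{20}$$
*Put $\alpha=1/(\rho_0+\Phi(z))\le1$. Along every large sequence with ratio $\rho_0$, the games with a call of probability $\alpha$ have equilibria with*
$$q\to\alpha\rho_0,\qquad\frac{EX}{mR}\to\frac{\alpha\beta}{1+\beta},\qquad\frac{EY}{mR}\to\frac\beta{1+\beta}.$$

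*Proof.* We work sufficiently far along the sequence.

**Step 1: strategies.** Put $w=\lfloor R/(1+\beta)\rfloor$, $y=R-w$ and $k=w^3$. Then $y/w\to\beta$ and $k/m\to0$. The strategies are as follows.

* Every Defender contributes $y$. In addition, $k$ *mixing* Defenders each add one unit with probability $\tau$.
* Without a call, all Attackers contribute $0$.
* After a call, $k$ *mixing* Attackers each contribute one unit with probability $\lambda$, and nothing otherwise. The other Attackers contribute fixed integers that sum to $my$ and are as equal as possible.

Each fixed attack contribution $x$ satisfies $x/w\to\beta/\rho_0$. It is affordable, because $V/w\to(1+\beta)/\rho_0$.

After a call, $S=N_A-N_D$, where $N_A\sim\operatorname{Bin}(k,\lambda)$ and $N_D\sim\operatorname{Bin}(k,\tau)$ are independent. Also $v=(mw-N_D)/n$, so $v/w\to1/\rho_0$ uniformly.

Let $s_0=\varphi(z)/\rho_0$. For $(\zeta,s)$ in a small compact neighborhood of $(z,s_0)$, set
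$$k\lambda=\tfrac12(s^2w^2+\zeta sw),\qquad k\tau=\tfrac12(s^2w^2-\zeta sw).$$
Both probabilities are positive and tend to zero. After a call, $S$ has mean $\zeta sw$ and variance $(1+o(1))s^2w^2$, and $S+k$ is a sum of independent Bernoulli variables. The local limit theorem gives
$$w\,P(S=t\mid\text{call})=\frac1s\,\varphi\!\left(\frac t{sw}-\zeta\right)+o(1),\tag{21}$$
uniformly in $t,\zeta,s$. The distribution function converges correspondingly. The same holds if one mixing player's action is fixed.

**Step 2: exact indifference.** Let $S^A$ be the margin when a given mixing Attacker contributes $0$. Let $S^D$ be the margin when a given mixing Defender contributes $y$. Define
$$g(t)=E[v;S^A=t\mid\text{call}],\qquad h(t)=P(S^D=t),\qquad H(t)=P(S^D\le t).$$
Without a call, $S^D\le-my<-R$. The mixing players are indifferent between their two actions exactly when
$$g(0)-1=0\qquad\text{and}\qquad wh(1)-H(1)=0.\tag{22}$$
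The two left sides are continuous in $(\zeta,s)$. They converge uniformly to
$$a_1=\frac{\varphi(\zeta)}{\rho_0s}-1\qquad\text{and}\qquad a_2=\alpha\left(\frac{\varphi(\zeta)}s+\Phi(\zeta)\right)-1 .$$
Both limits vanish at $(z,s_0)$. Since $a_1$ determines $\varphi(\zeta)/s$, and $a_2$ then determines $\zeta$, the pair $a=(a_1,a_2)$ is a continuous coordinate system near that point.

In these coordinates, write the left sides of (22) as $F(a)$. The map $a\mapsto a-F(a)$ converges uniformly to zero, so it eventually sends any given small closed disc around zero into itself. By Brouwer's theorem, (22) has solutions with $(\zeta,s)\to(z,s_0)$. We fix such solutions.

**Step 3: Attackers.** Without a call, an Attacker would need more than $my>V$ units to win. Abstention is therefore optimal.

Now suppose that the call is issued. The sequence $g$ is a convolution of a binomial distribution with the reflection of $b\mapsto(mw-b)P(N_D=b)/n$. Both sequences are log-concave without internal zeros, so $g$ is log-concave and unimodal. We have $g(0)=1$, while (21) gives $g(\lfloor zs_0w\rfloor)\to\varphi(0)/\varphi(z)>1$. Hence $g(t)\le1$ for $t\le0$, and $g(1)\ge1$.

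A mixing Attacker's $r$-th unit has net return $g(1-r)-1$. This is zero for $r=1$ and nonpositive afterwards, so both $0$ and $1$ are best responses.

An Attacker with fixed contribution $x$ faces the log-concave sequence
$$\tilde g(t)=E[v;S=t\mid\text{call}]=(1-\lambda)g(t)+\lambda g(t-1).$$
Since $\tilde g(t)\le1$ for $t\le0$, adding units does not pay. Withdrawing $d\le x$ units causes a net loss of $\sum_{t=1}^d(\tilde g(t)-1)$. As $\tilde g(1)\ge1$, the summands start nonnegative and change sign at most once. It thus suffices to check $d=x$. By (21) and (19),
$$\frac1w\sum_{t=1}^x(\tilde g(t)-1)\to\frac1{\rho_0}\left[\Phi\!\left(\frac\beta{\varphi(z)}-z\right)-\Phi(-z)-\beta\right]>0 .$$

**Step 4: small deviations by Defenders.** A mixing Defender who contributes $y+t$ earns $f(t)=(w-t)H(t)$. The increments $D(t)=f(t)-f(t-1)$ satisfy
$$D(t)=(w-t+1)h(t)-H(t),$$
$$D(t+1)-D(t)=(w-t-1)h(t+1)-(w-t+1)h(t).\tag{23}$$

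For $|t|\le w$, the sequence $\log(wh(t))$ is concave. By (21), its linear interpolation in $\theta=t/w$ converges to $\log\big(\alpha\varphi(\theta/s_0-z)/s_0\big)$. When concave functions converge to a smooth limit, their slopes converge locally uniformly. The limiting slope at zero is $z/s_0$, which is below one by (18). So there is a fixed $\delta\in(0,1/4)$ such that
$$h(t+1)\le(1+1/w)\,h(t)\qquad\text{for }|t|\le2\delta w.\tag{24}$$
By (23) and (24), $f$ is concave on $|t|\le\delta w$. By (22), $D(1)=0$. Hence $t=0$ and $t=1$ maximize $f$ on this range.

Any other Defender earns $\tilde f(t)=(w-t)\tilde H(t)$, where $\tilde H(t)=(1-\tau)H(t)+\tau H(t+1)$. The increments of $\tilde H$ inherit (24) for $|t|\le\delta w$, so $\tilde f$ is also concave there. Using $D(0)\ge D(1)=0$, we compute
$$\tilde f(0)-\tilde f(-1)=(1-\tau)D(0)+\tau h(1)\ge0,$$
$$\tilde f(1)-\tilde f(0)=\tau\big[(w-1)h(2)-wh(1)\big]\le0 .$$
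Hence $t=0$ maximizes $\tilde f$ on this range.

**Step 5: large deviations by Defenders.** Uniformly in feasible $t$, both $f(t)/w$ and $\tilde f(t)/w$ equal $f_\infty(t/w)+o(1)$, where
$$f_\infty(\theta)=\alpha(1-\theta)\big[\rho_0+\Phi(\theta/s_0-z)-\Phi(-z)\big].$$
By continuity, it suffices to show that $f_\infty(\theta)<f_\infty(0)$ for all nonzero $\theta\in[-\beta,1]$. This is clear at $\theta=1$. For $\theta<1$, it is equivalent to
$$J(\theta):=\frac{\rho_0\theta}{1-\theta}-\Phi(\theta/s_0-z)+\Phi(-z)>0 .$$
Since $\varphi(z)/s_0=\rho_0$, the derivative $J'$ has the sign of
$$\psi(\theta)=-2\log(1-\theta)-\frac{z\theta}{s_0}+\frac{\theta^2}{2s_0^2}.$$
The function $\psi$ is convex, with $\psi(0)=0$ and $\psi'(0)>0$. So $J$ is strictly increasing on $[0,1)$. On $[-\beta,0]$, it either decreases throughout, or first increases and then decreases. We have $J(0)=0$, and (20) says that $J(-\beta)>0$. The required inequality follows.

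The profile is thus an equilibrium. Its expenditures have the stated limits by Step 1, and $q\to1-\alpha\Phi(z)=\alpha\rho_0$. ∎

*Proof of Theorem 3.* For any $z>0$, consider the left side of (19) minus the right side, as a function of $\beta\ge0$. It vanishes at zero, increases strictly up to $2z\varphi(z)$, and then decreases strictly to $-\infty$. So it has a unique positive root, and (19) holds for all positive $\beta$ below that root.

Now let $\Phi(-z)=\rho_0$. Then the root is $\beta^*$, and $\alpha=1$. Condition (18) follows from the Gaussian tail bound $z\Phi(-z)<\varphi(z)$. By the log-concavity of $\Phi$,
$$\Phi\!\left(-z-\frac{\rho_0\beta}{\varphi(z)}\right)\le\rho_0e^{-\beta}<\frac{\rho_0}{1+\beta},$$
which gives (20). Lemma 6 applies. ∎

*Proof of Theorem 4.* Given $\rho_0\ge1/2$, choose $z>0$ so small that $\rho_0z<\varphi(z)$. Then (18) holds and $\alpha<1$. For small $\beta>0$, condition (19) holds by the previous proof. Condition (20) holds as well, because $\psi'(0)>0$ makes $J$ positive just below zero. Lemma 6 applies.

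For $\rho_0=1$, take $z=\beta=1/3$. Since $\varphi(1/3)\approx0.3774>1/3$, condition (18) holds. The left side of (19) is approximately $0.7088-0.3694=0.3394>1/3$. The left side of (20) is approximately $0.3694-0.1119=0.2575>1/4$. ∎
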